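# One-step Estimation of Networked Population Size from Hashed Reports: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a hidden population can be estimated from a single respondent-driven sample in which subjects report hash codes for themselves and their contacts. Khan, Lee, Fellows and Dombrowski gave sufficient conditions for the consistency of such estimates in configuration graphs. Their results need exact identifiers, an assumption on the sampled degrees and, in sparse networks, a sample containing a fixed fraction of the population.

We determine when consistent estimation is possible. Let $N$ be the population size, $d\le\sqrt N$ the mean degree, $r$ the sample size and $H\to\infty$ the number of codes. Under moment conditions on the degrees, an explicit estimator is consistent whenever
$$\frac{r^2}{N^2}\Big(\min(H^2,Nd)+d^2\min(H,N)\Big)\to\infty .$$
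If this quantity stays bounded, no estimator is consistent, even on regular graphs of known degree. For bounded mean degree the condition reads $r\gg\sqrt N+N/H$. Thus $\sqrt N$ codes, each shared by about $\sqrt N$ people, permit the same order of sample size as exact identifiers.

---

Health agencies often need to count groups for which no sampling frame exists, such as people who inject drugs. These groups are usually reached by respondent-driven sampling (RDS) [Hec97], and their members may take part only if nobody can be identified from the records. A planner therefore needs to know how few interviews, and how little identifying information, will suffice.

Khan, Lee, Fellows and Dombrowski [KLFD17], building on [DKW+12], treat the sample as a capture and the subjects' reported contacts as a recapture. Their main results (Propositions 2 and 3) assert that two estimators, $n_2$ and $n_3$, are consistent in configuration graphs when identifiers are exact. They assume that there are $o(r)$ seeds, that the harmonic mean degree of the sample is asymptotic to $d$, and that $\Delta^2(r/N)^2d$ has a positive limit. Here $\Delta$ is the sample's mean degree less one, divided by its harmonic mean degree. When $\Delta$ is of constant order, this forces $r\asymp N/\sqrt d$. The hashed versions of the estimators are supported by simulations, but not by a consistency theorem.

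Large sampling fractions also require a correction that $n_2$ lacks. Take a regular graph of fixed degree $d\ge3$, which is connected with high probability, and use one seed, $d$ coupons and $r=N$. All the hypotheses above hold. Yet every reported contact is in the sample, so $n_2/N\to1-1/d$.

This paper replaces those hypotheses by a condition that is both necessary and sufficient (Theorem 1). The result covers hashed identifiers, any sampling fraction, any number of seeds and adaptive referral behavior. It makes no assumption about the sampled degrees. With exact identifiers the required sample size falls from $N/\sqrt d$ to just above $\sqrt N/d$.

The gain in anonymity comes from the fact that a tie between two subjects is reported by both of them. One report matches by chance with probability $1/H$, but a pair of reports does so with probability about $1/H^2$.

## 1 Background

Three lines of earlier work are relevant.

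- **Overlap methods with exact identifiers** count repeated vertices [KLS11] or induced edges [KBM12]. Bounds for random-walk access appear in [BOP17, CH17], and [CEC20] surveys large-sample theory.
- **Depletion and likelihood methods** use the order of recruitment. Gile [Gil11] observed that RDS in a configuration graph is successive sampling proportional to degree, and [HGM14] bases a size estimator on that model. Crawford, Wu and Heimer [CWH18] use the edges leaving the growing sample in an Erdős–Rényi model. Our first estimator adapts the sequential ideas of Schnabel [Sch38] and Des Raj [Raj56].
- **Methods for hashed reports** are closest to this paper. After [KLFD17], Fellows [Fel22] proposed estimators that also use contacts shared by different subjects. Our second estimator is of that kind, and its correction for false matches is the one used in second-moment sketches [AMS99, TZ04]. We claim only its analysis as new.

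We know of no earlier lower bound for this problem that involves the number of codes, nor of an estimator that uses reciprocation to reduce that number. Our lower bound uses two standard tools: switchings (see [Wor99]) and the two-copy formula for $\chi^2$ divergence (see [IS03]).

Section 2 defines the model and bounds the errors of two estimators. Section 3 combines them and proves the matching impossibility result. Section 4 discusses consequences and limitations.

## 2 New Population Size Estimators

**Notation 1.** We consider sequences of problems with $N\to\infty$, in which all other parameters may vary. The letter $C$ denotes a constant that may change from line to line. We write $X\asymp_P a$ if $X$ is positive with high probability and both $X/a$ and $a/X$ are $O_P(1)$. The falling factorial is $(y)_k$. An estimator with a zero denominator is set to $0$.

**Definition 1.** Let $|V|=N$, and give each $v\in V$ a number $d(v)\ge1$ of half-edges. Put $L=\sum_v d(v)$, assumed even, and $d=L/N$. The *configuration graph* is formed by a uniformly random perfect matching of the half-edges. Loops and parallel edges are allowed.

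**Assumption A.** For a constant $\kappa$,
$$\frac1N\sum_v\Big(\frac{d(v)}d\Big)^4\le\kappa,\qquad \frac1N\sum_v\frac d{d(v)}\le\kappa,\qquad \frac1N\sum_v d(v)(d(v)-2)\ge\frac{d^2}\kappa .$$

This assumption is in force throughout. Its last part is the giant-component condition of [MR95], with a margin. It holds for regular graphs with $d\ge3$. It also holds, with high probability, for independent degrees from any fixed law on the positive integers with finite fourth moment and mean above 2.

**Definition 2.** A *referral design* selects distinct subjects $x_1,\dots,x_r$. Write $S_t=\{x_1,\dots,x_t\}$. The history $\mathcal F_t$ records these subjects, the choices made so far, and all pairs of the matching inside $S_t$. A half-edge of $S_t$ is a *boundary* half-edge if its partner lies outside $S_t$. At step $t$, using $\mathcal F_{t-1}$ and independent randomness, the design does one of two things:

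- it draws a *seed* $x_t$ uniformly from $V\setminus S_{t-1}$, and we set $\iota_t=0$; or
- it picks a boundary half-edge and takes as $x_t$ the owner of its partner. This is a *referral*, and we set $\iota_t=1$.

The referral edges form a forest. The other half-edges of subjects are *free ends*. A free end *names* the owner of its partner.

Uniform sampling is the design in which every subject is a seed. The *coupon process* starts from $s$ seeds and repeatedly picks, uniformly, a subject who has not yet had a turn. That subject makes $c\ge1$ referrals, each along a uniformly chosen boundary half-edge of their own, and stops early if none is left. A new seed is drawn when nobody is waiting. On simple graphs this is Algorithm 1 of [KLFD17], stopped at $r$ subjects.

**Definition 3.** Let $\psi:V\to\{1,\dots,H\}$, with $H\ge2$, be a uniformly random function, independent of the graph and the sample. The *data* consist of the forest on the indices $1,\dots,r$ and, for each $t$, the degree $d_t=d(x_t)$, the code $\psi(x_t)$, and the multiset of codes of the vertices named by the free ends of $x_t$.

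We assume $r\le N/2$. This costs only constant factors in the positive results, because one can always restrict the data to the first $\lfloor r/2\rfloor$ subjects.

**Notation 2.** Let $A_{iv}$ be the number of free ends of $x_i$ that name $v$, and write $A_{ij}=A_{ix_j}=A_{ji}$. Let $\ell_t$ be the number of loops at $x_t$. Put
$$m_t=\sum_{i<t}A_{it},\qquad M=\sum_t m_t,\qquad \ell=\sum_t\ell_t,\qquad \mu=\frac{r^2d}N,\qquad \tau=\frac{r^2d^2}N,$$
$$D_t=\sum_{i\le t}d_i,\qquad U_t=L-D_t,\qquad R_t=\sum_{i\le t}(d_i-2\iota_i).$$
There are $R=R_r$ free ends in all. The number of boundary half-edges of $S_t$ is
$$B_t=R_t-2\sum_{i\le t}(m_i+\ell_i).\tag{1}$$
Set $p_t=1/d_t$ for a referral and $p_t=r/D_r$ for a seed. The following can be computed from the data:
$$W_k=\sum_t p_td_t^k,\qquad Q=\sum_t(d_t-\iota_t)(R_{t-1}-\iota_t).$$

### 2.1 Respondent-Driven Samples in Configuration Graphs

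Let $\mathcal G_t$ consist of $\mathcal F_{t-1}$, the choice made at step $t$, the vertex $x_t$, and its referral edge if it has one.

**Lemma 1.** *For every referral design the following hold.*

*(a) Given $\mathcal F_t$, the partners of the boundary half-edges are drawn uniformly without replacement from the $U_t$ half-edges outside $S_t$. In particular, a referral at step $t$ yields $v\notin S_{t-1}$ with probability $d(v)/U_{t-1}$.*

*(b) $U_t\ge L/(4\kappa)$, and $E[d_t^k\mid\mathcal F_{t-1},\iota_t]\le Cd^k$ for $-1-\iota_t\le k\le4-\iota_t$.*

*(c) Given $\mathcal G_t$, the variables $m_t$ and $A_{it}$ ($i<t$) are hypergeometric, and*
$$E[m_t\mid\mathcal G_t]=\frac{(d_t-\iota_t)(B_{t-1}-\iota_t)}{U_{t-1}-\iota_t}.$$

*(d) For $k\in\{0,1\}$, with sums over distinct subjects,*
$$E\sum_i\ell_id_i^k\le\frac{Crd^{k+1}}N,\qquad E\sum_{i,j}A_{ij}d_j^k\le C\mu d^k,$$
$$E\sum_{i,j}(A_{ij})_2\le\frac{C\mu d}N,\qquad E\sum_{i,j,j'}A_{ij}A_{ij'}d_j^k\le\frac{C\mu^2d^k}r .$$

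*(e) If $d\le\sqrt N$, then $A_*:=\max_{i,v}A_{iv}=O_P(1)$.*

*Proof.* The design sees the matching only through the history. Hence, given $\mathcal F_t$ or $\mathcal G_t$, all compatible matchings are equally likely. This gives (a) and (c).

By Cauchy–Schwarz, $(N/2)^2\le U_t\sum_v1/d(v)\le U_t\kappa N/d$. Also $\sum_vd(v)^k\le CNd^k$ for $-1\le k\le4$. Together with (a), these give (b).

For $i,j<t$, uniformity and (b) give
$$E[A_{it}\mid\mathcal G_t]\le\frac{Cd_id_t}L,\qquad E[A_{it}(A_{jt}-1_{i=j})\mid\mathcal G_t]\le\frac{Cd_id_jd_t^2}{L^2},\qquad E[\ell_t\mid\mathcal G_t]\le\frac{Cd_t^2}L.\tag{2}$$
In each summand of (d), integrate out the subjects from latest to earliest, using (2) and then (b). No degree occurs to a power above 3, and (d) follows.

For (e), fix $k\ge4$. For large $N$, two vertices $u,v$ (possibly equal) are joined by $k$ or more edges with probability at most $(2d(u)d(v)/L)^k/k!$. Since $\sum_vd(v)^k\le(\kappa N)^{k/4}d^k$, the sum over $u,v$ is at most $(2\sqrt\kappa)^k/k!$. This tends to 0 as $k\to\infty$. ∎

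**Lemma 2.** *If $r\to\infty$, then $D_r\asymp_P rd$, $W_0=O_P(r/d)$, $W_1\asymp_P r$ and $Q\asymp_P r^2d^2$. If also $r=o(N)$, then $R\asymp_P rd$.*

*Proof.* Lemma 1(b) gives $D_r=O_P(rd)$ and $\sum_t1/d_t=O_P(r/d)$. By Cauchy–Schwarz, every set of at least $r/2$ subjects has total degree at least $r^2/(4\sum_t1/d_t)$. This proves the claims on $D_r$ and $W_0$. It also proves the claim on $W_1\le2r$, since either the referrals or the seeds make up half the sample.

Let $r_0=\min(r,\lfloor N/(4\kappa^3)\rfloor)\asymp r$. For $t\le r_0$, Cauchy–Schwarz gives
$$\sum_{i\le t}d_i^2\le\sqrt{t\kappa N}\,d^2\le \frac{Nd^2}{2\kappa}.$$
By Assumption A and Lemma 1, the increment $R_t-R_{t-1}$ therefore has conditional mean at least $d/(4\kappa)$, for a referral as well as for a seed. Its conditional variance is at most $Cd^2$. Doob's inequality yields
$$R_t-R_j\ge(t-j)\frac d{4\kappa}-O_P(d\sqrt r)\quad\text{uniformly in }0\le j\le t\le r_0 .$$
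If $r=o(N)$, then eventually $r_0=r$, which gives the claim on $R\le D_r$.

Both factors of every summand of $Q$ are nonnegative, and $d_t-\iota_t\ge R_t-R_{t-1}$. Keeping only the terms with $r_0/2<t\le r_0$ gives the lower bound on $Q$. The upper bound follows from $Q\le D_r^2$. ∎

### 2.2 Estimating Population Size from Reciprocated Matches

Put
$$\eta=\frac1{H-1},\qquad \xi(u,v)=\eta\,\big(H\,1_{\psi(u)=\psi(v)}-1\big).$$
Then $\xi(u,u)=1$. For $u\ne v$, the variable $\xi(u,v)$ has second moment $\eta$, and it averages to zero over either of the two codes. Distinct unordered pairs therefore give orthogonal variables. The upper bounds below also cover exact identifiers, with $H=\infty$ and $\xi(u,v)=1_{u=v}$.

**Definition 4.** Let $Y_{ij}=\sum_vA_{iv}\,\xi(v,x_j)$, which depends only on the list of $x_i$ and the code of $x_j$. Define
$$\hat m_t=\sum_{i<t}Y_{it}Y_{ti},\qquad \hat M=\sum_t\hat m_t,\qquad w_t=D_{t-1}+\iota_t-2\sum_{j>t}(d_j-\iota_j),$$
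$$\hat L=\frac{Q+\sum_tw_t\hat m_t}{\hat M},\qquad n_4=\frac1{W_1}\sum_tp_t\big((t-1)d_t+\hat L-D_{t-1}\big).$$

The next lemma measures the noise that hashing adds to the match counts.

**Lemma 3.** *Let $d\le\sqrt N$, and let $|\omega_t|\le3$ be weights determined by the graph and the sample. Then*
$$\sum_t\omega_t(\hat m_t-m_t)=O_P\Big(\frac{rd}H+\frac\mu{\sqrt r}\Big).$$

*Proof.* Expand $\sum_t\omega_t\hat m_t$ into the terms
$$\omega_tA_{iu}A_{tv}\,\xi(u,x_t)\,\xi(v,x_i),\qquad i<t,\quad u,v\in V.$$
Moments in this proof are taken over $\psi$ alone. We use $d/N\le r^{-1/2}$ and split the terms into three groups.

*Both $u=x_t$ and $v=x_i$.* These terms sum to $\sum_{i<t}\omega_tA_{it}^2$. By Lemma 1(d), this differs from $\sum_t\omega_tm_t$ by $O_P(\mu d/N)$.

*Exactly one of the two equalities holds.* These terms sum to $\sum_i\sum_{v\ne x_i}\theta_{iv}\xi(v,x_i)$, where $|\theta_{iv}|\le3\sum_{j\ne i}A_{ij}A_{jv}$. By Lemma 1(d,e), the second moment is at most
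$$C\eta A_*\sum_i\sum_{j,j'\ne i}A_{ij}A_{ij'}d_j=O_P\Big(\frac dH\Big(\mu+\frac{\mu^2}r\Big)\Big)=O_P\Big(\frac{rd}H\cdot\frac\mu{\sqrt r}\Big).$$

*Neither equality holds.* There are at most $R^2$ nonzero terms, each with coefficient at most $3A_*^2$ in absolute value. The pairs $\{u,x_t\}$ and $\{v,x_i\}$ coincide only if both free ends belong to loops. Such terms have total expected absolute value at most $C\eta\ell^2$, and we set them aside.

If the pairs are $\{a,z\}$ and $\{b,z\}$ with $a\ne b$, subtract from $\xi(a,z)\xi(b,z)$ its average over $\psi(z)$, which is $\eta\,\xi(a,b)$. If the pairs are disjoint, subtract nothing. Each resulting variable has second moment at most $\eta^2$ and averages to zero over any one of its three or four codes. Variables on different vertex sets are thus orthogonal, and each vertex set carries a bounded number of terms. So the resulting sum has second moment at most $C\eta^2A_*^4R^2$.

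It remains to bound what was subtracted.

- The terms with $u=v$ give $\eta\sum_{i<t}\theta'_{it}\xi(x_i,x_t)$, with $|\theta'_{it}|\le3A_*\min(d_i,d_t)$. The second moment is at most $C\eta^3A_*^2D_r^2$.
- In the other terms, $u=x_i$ or $v=x_t$. They give $\eta\sum_j\sum_{v\ne x_j}\theta''_{jv}\xi(x_j,v)$, with $|\theta''_{jv}|\le C\ell A_{jv}$. The second moment is at most $C\eta^3\ell^2A_*R$.

Since $\ell^2=O_P(r^2d^2/N^2)=O_P(rd)$, the whole third group is $O_P(rd/H)$. ∎

**Proposition 1.** *Let $d\le\sqrt N$, and suppose that*
$$\varepsilon_4:=\frac1{\sqrt r}+\frac1r\sqrt{\frac Nd}+\frac N{rH}\longrightarrow0 .$$
*Then, for every referral design, $\hat M\asymp_P\mu$ and $n_4/N=1+O_P(\varepsilon_4)$.*

*Proof.* By Lemma 1(c),
$$X=\sum_t\big[(U_{t-1}-\iota_t)m_t-(d_t-\iota_t)(B_{t-1}-\iota_t)\big]$$
is a sum of martingale differences. The variance of a hypergeometric variable is at most its mean, so $EX^2\le L^2EM\le CL^2\mu$. Substituting (1) and exchanging the order of summation gives
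$$X=\sum_t(L-w_t)m_t-Q+2\sum_t\ell_t\sum_{j>t}(d_j-\iota_j).$$
The last term is at most $2\ell D_r=O_P(L\mu/N)$. Hence
$$\sum_t(L-w_t)m_t=Q+O_P(L\mu\varepsilon_4).\tag{3}$$
Now $|L-w_t|\le3L$, and $Q\asymp_P r^2d^2=L\mu$ by Lemma 2. So (3) and $EM\le C\mu$ imply $M\asymp_P\mu$.

The bound in Lemma 3 is $O_P(\mu\varepsilon_4)$. Therefore $\hat M\asymp_P\mu$, and (3) also holds with $\hat m_t$ in place of $m_t$. That version of (3) says $(L-\hat L)\hat M=O_P(L\mu\varepsilon_4)$, so $\hat L-L=O_P(L\varepsilon_4)$.

Put $Z_t=(N-t+1)d_t-U_{t-1}$. Then
$$W_1(n_4-N)=W_0(\hat L-L)-\sum_t\iota_t\frac{Z_t}{d_t}-\frac r{D_r}\sum_t(1-\iota_t)Z_t .$$
By Lemma 1(a,b), both sums are sums of martingale differences, with variances at most $CrN^2$ and $CrN^2d^2$ respectively. Lemma 2 completes the proof. ∎

### 2.3 Estimating Population Size from Shared Contacts

When degrees are large, two subjects are much more likely to have a common contact than to know each other. The next estimator uses these coincidences.

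**Definition 5.** Let $v(e)$ be the vertex named by the free end $e$. Summing over ordered pairs of distinct free ends, define
$$\hat T=\sum_{e\ne e'}\xi(v(e),v(e')),\qquad n_5=\frac{R^2}{\hat T}\cdot\frac{W_0(W_2-W_1)}{W_1^2}.$$

**Proposition 2.** *For every referral design and every $d$, we have $\hat T=O_P(\tau+rd/\sqrt H)$. If*
$$\varepsilon_5:=\frac1{\sqrt r}+\frac rN+\frac1{\sqrt H}+\frac N{rd\sqrt{\min(H,N)}}\longrightarrow0,$$
*then $\hat T\asymp_P\tau$ and $n_5/N=1+O_P(\varepsilon_5)$.*

*Proof.* Let $y_v=\sum_iA_{iv}$ and $T=\sum_v(y_v)_2$. Then $\hat T-T=\sum_{u\ne v}y_uy_v\xi(u,v)$, whose second moment over $\psi$ is at most $2\eta(R+T)^2$.

For a subject, $(y_{x_i})_2\le(\sum_{j\ne i}A_{ij})_2+4\ell_id_i$. By Lemma 1(d), the subjects contribute $O_P(\tau(r/N+1/r))$ to $T$.

Let $T'$ be the contribution of the other vertices. Condition on $\mathcal F_r$ and put $q_k=(B_r)_k/(U_r)_k=O_P((r/N)^k)$. Lemma 1(a) gives
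$$E[T'\mid\mathcal F_r]=q_2\sum_{v\notin S_r}(d(v))_2 .$$
Because $q_4\le q_2^2$, the summands of $T'$ have nonpositive covariances, and $E(y_v)_4\le(E(y_v)_2)^2$. Using $(y)_2^2=(y)_4+4(y)_3+2(y)_2$, we get
$$\operatorname{Var}(T'\mid\mathcal F_r)\le\sum_v\big(2q_2d(v)^2+4q_3d(v)^3\big)=O_P(\tau+\tau^2/r).$$
The formula for the mean shows that $T=O_P(\tau)$, which proves the first claim.

Now let $\varepsilon_5\to0$, and put $\nu_k=N^{-1}\sum_vd(v)^k$. Assumption A gives $\nu_2-\nu_1\asymp d^2$. By Lemmas 1 and 2, the quantities $B_r=R-2M-2\ell$, $U_r$ and $\sum_{v\notin S_r}(d(v))_2$ equal $R$, $L$ and $N(\nu_2-\nu_1)$ respectively, up to factors $1+O_P(r/N)$. Collecting the errors,
$$\hat T=\frac{R^2}N\cdot\frac{\nu_2-\nu_1}{\nu_1^2}\,\big(1+O_P(\varepsilon_5)\big).\tag{4}$$

Finally, let $k\in\{0,1,2\}$, so that $\sum_td_t^k=O_P(rd^k)$. The following hold uniformly in $t$.

- For a referral, $d_t^{k-1}$ has conditional mean $(\nu_k/d)(1+O_P(r/N))$ and conditional variance at most $Cd^{2k-2}$.
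- For a seed, $d_t^k$ has conditional mean $\nu_k(1+O_P(r/N))$ and conditional variance at most $Cd^{2k}$.

Sum the two kinds of martingale differences separately. With $W=\sum_t(\iota_t/d+(1-\iota_t)r/D_r)\asymp_P r/d$, this gives $W_k=W\nu_k(1+O_P(\varepsilon_5))$. The factor $W$ cancels in $n_5$, and (4) gives the result. ∎

## 3 Estimating Population Size at the Limit of Anonymity

Define $\Lambda=\Lambda_1+\Lambda_2$, where
$$\Lambda_1=\frac{r^2}{N^2}\min(H^2,Nd),\qquad \Lambda_2=\frac{r^2d^2}{N^2}\min(H,N).$$
The choice between $n_4$ and $n_5$ can be made from the data.

**Definition 6.** Put
$$\rho_1=\frac{|\hat M|}{1+D_r/H},\qquad\rho_2=\frac{|\hat T|}{1+D_r/\sqrt H},\qquad\rho_3=\frac{D_r}{|\hat M|}\in(0,\infty].$$
Let $n_6=n_4$ if $\rho_1\ge\min(\rho_2,\rho_3)$, and let $n_6=n_5$ otherwise.

**Theorem 1.** *Let $d\le\sqrt N$ and $H\to\infty$.*

1. *If $\Lambda\to\infty$, then $n_6/N\to1$ in probability, for all degree sequences satisfying Assumption A and all referral designs.*

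2. *Suppose that $\Lambda\le K$ for a constant $K$, that $d\ge3$ is an integer, and that $N$ is even. Let the design be either*
   - *uniform sampling, or*
   - *the coupon process with fixed $c$ and any number of seeds, where $r\le N^{1-\delta}$ and $d\ge c+1/\delta$ for a fixed $\delta\in(0,1)$.*

   *Then there are constants $J$ and $\beta>0$ such that the following holds for all large $N$. For every estimator, there is a size among $N,4N,\dots,4^JN$ at which, on the $d$-regular configuration graph, it errs by a factor of at least 2 with probability at least $\beta$. This is so even if the estimator knows $d$, $H$ and the design.*

**Corollary 1.** *Two special cases follow from the theorem and Proposition 1.*

- *For bounded $d$, the condition $\Lambda\to\infty$ is equivalent to $r\gg\sqrt N+N/H$. Under it, $n_4/N=1+O_P\big((\sqrt N+N/H)/r\big)$.*
- *For $d\le N^{1/3}$, the condition is equivalent to $r\gg r^*$, with $r^*$ as follows.*

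| Number of codes | $r^*$ |
|---|---|
| $H\le d^2$ | $N/(d\sqrt H)$ |
| $d^2\le H\le\sqrt{Nd}$ | $N/H$ |
| $\sqrt{Nd}\le H\le N/d$ | $\sqrt{N/d}$ |
| $N/d\le H\le N$ | $N/(d\sqrt H)$ |
| $H\ge N$ | $\sqrt N/d$ |

### 3.1 Sufficiency of the Condition

*Proof of Theorem 1(1).* Since $\Lambda\le2r^2$, we have $r\to\infty$. By passing to subsequences, we may assume that each of $\Lambda_1$, $\Lambda_2$ and $N/r$ either is bounded or diverges. Then $\varepsilon_4\to0$ exactly when $\Lambda_1$ diverges, and $\varepsilon_5\to0$ exactly when both $\Lambda_2$ and $N/r$ diverge. Also,
$$\frac\mu{1+rd/H}\asymp\min\Big(\mu,\frac{rH}N\Big)\quad\text{and}\quad\frac\tau{1+rd/\sqrt H}\asymp\min\Big(\tau,\frac{rd\sqrt H}N\Big)$$
are bounded or divergent together with $\Lambda_1$ and $\Lambda_2$ respectively.

If both $\varepsilon_4$ and $\varepsilon_5$ tend to 0, either choice is consistent.

If only $\varepsilon_4\to0$, then $\hat M\asymp_P\mu$, so $\rho_1\to\infty$ in probability. Either $\Lambda_2$ is bounded and $\rho_2=O_P(1)$, or $N/r$ is bounded and $\rho_3\asymp_P N/r$. Thus $n_6=n_4$ with high probability.

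In the remaining case $\Lambda_1$ is bounded. Then $\Lambda_2$ diverges, and so does $N/r$, because $H\to\infty$. Hence $\varepsilon_5\to0$ and $\rho_2\to\infty$. Lemmas 1 and 3 give $\hat M=O_P(\mu+rd/H)$, so $\rho_1=O_P(1)$ and $1/\rho_3=O_P(r/N+1/H)$. Thus $n_6=n_5$ with high probability. ∎

### 3.2 Necessity of the Condition

Assume the hypotheses of Theorem 1(2). Constants may now depend on $K$, $c$ and $\delta$. We treat uniform sampling as the case $s=r$, $c=0$. Since $\Lambda_2\le K$ and $\min(H,N)\to\infty$, we have $rd/N\to0$.

Say that the process *stalls* if a subject who is due to make a referral has no boundary half-edge. Draw in advance the forest $\Phi$ on $\{1,\dots,r\}$ that the process would produce if it never stalled. The law of $\Phi$ does not depend on $N$, and the process follows $\Phi$ until it stalls.

Let each subject list their free ends in an independent uniformly random order. Let $P$ be the law of the resulting data. Let $P_0$ be the law under which the forest is $\Phi$ and all own and listed codes are independent and uniform. Note that $P_0$ does not depend on $N$.

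**Proposition 3.** *There are constants $\beta,q>0$ such that, for large $N$, every event $\mathcal A$ with $P(\mathcal A)\ge1-\beta$ has $P_0(\mathcal A)\ge q$.*

This implies Theorem 1(2). Take $J\ge1/q$. The hypotheses persist when $N$ is replaced by $4^jN$. For any estimator, the $J+1$ events that it lies in $(4^jN/2,\,2\cdot4^jN)$, for $0\le j\le J$, are disjoint. They cannot all have $P_0$-probability at least $q$.

By Markov's inequality, it suffices to prove Proposition 3 conditionally on $\Phi$, with uniform constants. We fix $\Phi$ from now on. We use two standard facts about Kullback–Leibler divergence.

**(F1)** For any law $P_1$ and event $\mathcal A$, we have $\mathrm{KL}(P_1\|P_0)\ge P_1(\mathcal A)\log(1/P_0(\mathcal A))-\log2$.

**(F2)** Split the codes into consecutive blocks, and for each block choose side information that determines the earlier blocks. Then $\mathrm{KL}(P_1\|P_0)\le\sum_jE\chi_j^2$, where $\chi_j^2$ is the $\chi^2$ divergence from uniform of the law of block $j$ given its side information.

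The first is the data-processing inequality for the indicator of $\mathcal A$. The second follows from the chain rule, convexity, and $\mathrm{KL}\le\chi^2$.

**Lemma 4.** *Proposition 3 holds when $\mu\le K$.*

*Proof.* Let $\mathcal E=\{M=\ell=0\}$. By (2), $P(\mathcal E)\ge(1-Crd/N)^r\ge\pi$ for a constant $\pi>0$. On $\mathcal E$ there is no stall. Given $\mathcal F_r$, on $\mathcal E$, let $v_1,\dots,v_R$ be the named vertices. By Lemma 1(a), given its predecessors, each $v_a$ equals any specified vertex with probability at most $2/N$.

Suppose $H\ge N$. Then $R^2\le KN$, so the $v_a$ are all distinct with probability at least $(1-2R/N)^R\ge e^{-4K}$. When they are, the data have law $P_0$. Thus $P\ge\pi e^{-4K}P_0$, which proves the claim.

Suppose $H<N$. Apply (F2) to single codes, taking the subjects' own codes first. These are independent and uniform, so they contribute nothing. For $\psi(v_a)$, use as side information $\mathcal F_r$, the vertices $v_1,\dots,v_{a-1}$ and all earlier codes. Let $\pi_v\le 2/N$ be the conditional probability that $v_a=v$. Summing over vertices already named,
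$$E\chi^2=E\sum_{v,v'}\pi_v\pi_{v'}\big(H1_{\psi(v)=\psi(v')}-1\big)=(H-1)\,E\sum_v\pi_v^2\le\frac{4HR}{N^2}.$$
Hence $\mathrm{KL}(P(\cdot\mid\mathcal E)\|P_0)\le4K$. If $P(\mathcal A)\ge1-\pi/2$, then $P(\mathcal A\mid\mathcal E)\ge1/2$, and (F1) applies. ∎

In the other case the sample may contain many true matches, and we must show that hashing conceals them.

**Lemma 5.** *Proposition 3 holds when $\mu>K$.*

*Proof.* From $\Lambda_1\le K<\mu$ we get $r^2H^2\le KN^2$ and $H^2<Nd$. So $H<N$, and $\Lambda_2\le K<\mu$ gives $Hd<N$. Together with $d^2\le N$, this yields
$$rH\le CN,\qquad r^2d^2H\le KN^2,\qquad Hd\le N,\qquad Hd^3\le N^2.\tag{5}$$

*Step 1: rare events.* By Lemma 1(d), with probability $1-o(1)$ no subject has a loop and all $A_{ij}\le1$.

In the absence of loops, a subject $x_i$ who stalls has $m_i+\sum_{t>i}A_{it}\ge d-c$. The summands are conditionally hypergeometric, with conditional means totalling at most $2rd/N$. A hypergeometric variable $Y$ satisfies $E(Y)_k\le(EY)^k$, and hence $Ez^Y\le e^{(z-1)EY}$ for $z\ge1$. Chernoff's method bounds the probability of this event by
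$$\Big(\frac{2e\,rd}{(d-c)N}\Big)^{d-c}\le(CN^{-\delta})^{1/\delta}=O(1/N).$$
So a stall has probability $o(1)$. Under uniform sampling it cannot occur at all. For the rest of the proof we condition on there being no stall.

*Step 2: switchings.* An outcome consists of the distinct subjects, the pairs of half-edges that realize $\Phi$, a matching of all other half-edges, and the listing orders. Every such outcome is possible. Its probability is proportional to $\prod_{t>s}1/b_t$, where $b_t$ counts the recruiter's boundary half-edges at step $t$. These are the recruiter's forest edges to subjects of index at least $t$, of which there is at least one, together with the recruiter's free ends that name vertices outside $S_{t-1}$.

A *switch* exchanges the partners of two non-forest half-edges. It changes the partners of at most four half-edges. Each change alters at most $c$ of the $b_t$, each by at most 1. So a switch changes the probability of an outcome by a factor of at most $\gamma=2^{4c}$. This has the following consequence.

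> **(S)** Condition on the subjects, the forest edges, the listing orders and the partners of any set of free ends. A free end whose partner is still undetermined names any given vertex with probability at most $C/N$.

Indeed, at least $Nd/2$ partners are available, and switching any two of them shows that their probabilities differ by a factor of at most $\gamma$.

*Step 3: the next subject.* Fix $j$. Let $\mathcal P$ consist of $x_1,\dots,x_{j-1}$ and the ordered lists of the vertices they name. Let $\Sigma$ be the set of vertices occurring in $\mathcal P$, so that $|\Sigma|\le2rd$. For $v\notin S_{j-1}$, let $y(v)$ be the number of list entries in $\mathcal P$ equal to $v$. We claim that
$$\Pr(x_j=v\mid\mathcal P)\le2\gamma^{y(v)}/N.\tag{6}$$

Take an outcome compatible with $\mathcal P$ in which $x_j=v$, and take $v'\notin\Sigma\cup S_r$. Exchange the labels $v$ and $v'$, which preserves probability. Now $y(v)$ half-edges of $v'$ are paired with free ends of $S_{j-1}$. Switch each of them with the like-numbered half-edge of $v$. This restores $\mathcal P$ and leaves $x_j=v'$.

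For fixed $v,v'$ this map is injective, since the switched half-edges of $v$ are those now paired with $S_{j-1}$. Thus
$$\Pr(x_j=v,\ v'\notin S_r\mid\mathcal P)\le\gamma^{y(v)}\Pr(x_j=v'\mid\mathcal P).$$
Summing over $v'\notin\Sigma$, and using $N-|\Sigma|-r\ge N/2$, proves (6).

*Step 4: blocks.* We *clean* each list as follows. Every entry that names the subject themself, or names an earlier subject who occurs more than once in that list, is replaced by a new dummy vertex with an independent uniform code. Let $P_1$ be the law of the cleaned data. By Step 1, it is within $o(1)$ of $P$ in total variation. By (F1) it is enough to prove $\mathrm{KL}(P_1\|P_0)\le C$.

Block $j$ consists of the codes of $(u_0,\dots,u_k)$, where $u_0=x_j$ and $u_1,\dots,u_k$ is the cleaned list of $x_j$. The length $k$ is fixed by $\Phi$, and $d\ge k\ge d-c-1\ge d/(c+2)$. As side information take $\mathcal P$ and the codes of $\Sigma$ and of the earlier dummies. By (F2), it is enough to show that
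$$E\chi_j^2\le C/r.\tag{7}$$

Let $I(v)$ be the set of subjects in $S_{j-1}$ who name $v$ exactly once. Given $\mathcal P$ and $u_0=v$, the cleaned list contains each member of $I(v)$ once, in uniformly random positions. Call these the *back* entries, and call the others *open*. No open entry lies in $S_{j-1}$.

Given also the positions of the back entries and the values of any other open entries, an open entry equals any specified real vertex with probability at most $C/N$. This follows from (S): under the finer conditioning there, the entry either is a new dummy or has an undetermined partner.

Take two copies $(u_a)$ and $(u'_a)$ of the block, independent given $\mathcal P$. Regard vertices outside $\Sigma$ in different copies as distinct, with independent codes. Let $\Gamma$ be the multigraph with the $k+1$ edges $\{u_a,u'_a\}$. Let $\operatorname{cyc}\Gamma$ be its cycle rank, that is, edges minus vertices plus components. The two code vectors agree exactly when the codes are constant on each component. Since the codes are independent of the graph and the sample,
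$$1+E\chi_j^2=H^{k+1}\Pr(\text{the two code vectors agree})=E\,H^{\operatorname{cyc}\Gamma}.\tag{8}$$

*Step 5: counting cycles.* Condition on $\mathcal P$, $u_0=v$ and $u_0'=v'$, and put $h=|I(v)\cap I(v')|$. A subject in only one of $I(v)$ and $I(v')$ is a leaf of $\Gamma$. Delete its edge, which does not change the cycle rank. Insert the remaining edges in the order below. Each edge that closes a cycle multiplies $H^{\operatorname{cyc}}$ by $H$.

- *The edge $\{u_0,u_0'\}$* closes a cycle only if $v=v'\in\Sigma$.

- *Edges with two back entries.* Fix the positions in the first copy, and place the $h$ common subjects in the second copy one at a time. These edges form disjoint paths and cycles, so at each placement at most one position closes a cycle. Using $(k)_h\ge(k/e)^h$, the expected factor is at most
$$\prod_{i=0}^{h-1}\Big(1+\frac H{k-i}\Big)\le\big(e(1+H/k)\big)^h.$$
From here on, condition on the positions of all back entries.

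- *Edges with one back entry.* There are at most $2h$ of these. As $\Gamma$ has at most $2d+2$ vertices, each closes a cycle with conditional probability at most $Cd/N$. By (5), each has expected factor at most $1+CHd/N\le C$.

- *Edges with two open entries.* Such an edge closes a cycle only if both entries are already present, or both are the same vertex of $\Sigma$. This has conditional probability at most $C(d^2+rd)/N^2$. By (5), whatever has been inserted before, all remaining edges of this kind have joint expected factor at most $\exp(CH(d^3+rd^2)/N^2)\le C$.

With $\lambda=C(1+H/d)\ge1$, we obtain
$$E[H^{\operatorname{cyc}\Gamma}\mid\mathcal P,v,v']\le C\lambda^hH^{1\{v=v'\in\Sigma\}}.\tag{9}$$

Call $(v,v')$ *ordinary* if $h=0$ and we do not have $v=v'\in\Sigma$. For an ordinary pair, only $\{u_0,u'_0\}$ and edges with two open entries remain. Stopping at the first edge that closes a cycle shows that the left side of (9) is at most $1+CH\Pr(\Gamma\text{ has a cycle})$.

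A loop in $\Gamma$ has probability at most $Cd|\Sigma|/N^2$. A cycle on $i\ge2$ open edges can be chosen and oriented in at most $(2d)^i$ ways, and it requires $i$ coincidences between disjoint pairs of entries. A cycle through $\{u_0,u_0'\}$ and $i\ge1$ open edges requires $i+1$ coincidences. Each coincidence has conditional probability at most $C/N$. So
$$\Pr(\Gamma\text{ has a cycle})\le\frac{Crd^2}{N^2}+\sum_{i\ge2}\Big(\frac{Cd}N\Big)^i+\frac CN\sum_{i\ge1}\Big(\frac{Cd}N\Big)^i\le\frac{Crd^2}{N^2}.$$
By (5), ordinary pairs contribute at most $1+C/r$ to (8).

*Step 6: the other pairs.* We now average over $\mathcal P$. Fix $v,v'$ and work on the event that they lie outside $S_{j-1}$. By (S), any $i$ specified entries of the earlier lists take prescribed values in $\{v,v'\}$ with probability at most $(C/N)^i$.

We sum over the possible sets of entries equal to $v$ or $v'$, absorbing the powers of $\gamma$ from (6). Within one list, the nonempty sets of entries naming a given vertex have total weight at most
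$$\alpha=(1+C\gamma^2/N)^d-1\le Cd/N .$$
By (5) and $rd\le N$, we have $r\lambda\alpha\le Cr(d+H)/N\le C$.

If $v=v'\in\Sigma$, then some earlier list names $v$, and $h$ is at most the number of such lists. By (6) and (9), these pairs contribute at most
$$N\cdot\frac{CH}{N^2}\cdot r\lambda\alpha\,(1+\lambda\alpha)^r\le\frac{CH}N\le\frac Cr .$$
If $v\ne v'$ and $h\ge1$, then some earlier list names both, and $h$ is at most the number of such lists. These pairs contribute at most
$$N^2\cdot\frac C{N^2}\cdot r\lambda\alpha^2\,(1+2\alpha+\lambda\alpha^2)^r\le C\alpha\le\frac Cr .$$
Thus (8) is at most $1+C/r$, which proves (7). ∎

Lemmas 4 and 5 prove Proposition 3, and with it Theorem 1.

## 4 Discussion

Theorem 1 gives the tradeoff between sample size and anonymity that [KLFD17] explored by simulation. In a sparse network, the sample must be large compared with $\sqrt N$, and large compared with the number $N/H$ of people who share a code. Enlarging the code space beyond $\sqrt N$ does not lower the order of the required sample.

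Under Assumption A, the results cover the regime $r\asymp N/\sqrt d$, $r\to\infty$ of [KLFD17], and in that regime $H$ may diverge arbitrarily slowly. This follows from Theorem 1 when $d\le\sqrt N$, and from Proposition 2 for larger $d$.

The theorem also shows that two statistics are enough to reach the threshold. Where both reciprocated matches and shared contacts fail, no larger pattern in the hashed reports yields a consistent estimate over the class considered.

### 4.1 Limitations

We have proved that the condition for consistency is optimal. We do not claim that the error rates in Propositions 1 and 2 are optimal above the threshold. Theorem 1 does not treat bounded $H$ or $d>\sqrt N$.

For the coupon process, necessity is proved only when $r\le N^{1-\delta}$ and $d\ge c+1/\delta$. Outside this range, a subject's failure to use all coupons may itself carry information about $N$. No such restriction is needed for sufficiency, or for necessity under uniform sampling.

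The model assumes complete and accurate reports and an ideal random hash function. Reciprocated matching is sensitive to omissions, since both subjects must report the tie. Configuration graphs also lack the clustering of real social networks, and we have not tested the estimators on field data. Finally, anonymity here means that many people share each code, which is not a guarantee of differential privacy.

## References

[AMS99] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58, 1999.

[BOP17] A. Ben-Hamou, R. I. Oliveira and Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869.

[CEC20] S. Cheng, D. J. Eck and F. W. Crawford. Estimating the size of a hidden finite set: large-sample behavior of estimators. *Statistics Surveys* 14, 2020.

[CH17] F. Chierichetti and S. Haddadan. On the complexity of sampling nodes uniformly from a graph. arXiv:1710.08815.

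[CWH18] F. W. Crawford, J. Wu and R. Heimer. Hidden population size estimation from respondent-driven sampling: a network approach. *J. Amer. Statist. Assoc.* 113, 2018.

[DKW+12] K. Dombrowski, B. Khan, T. Wendel et al. Estimating the size of the methamphetamine-using population in New York City using network sampling techniques. *Advances in Applied Sociology* 2, 2012.

[Fel22] I. E. Fellows. Estimating population size from a privatized network sample. *J. Survey Statistics and Methodology* 10, 2022.

[Gil11] K. J. Gile. Improved inference for respondent-driven sampling data with application to HIV prevalence estimation. *J. Amer. Statist. Assoc.* 106, 2011.

[Hec97] D. D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems* 44, 1997.

[HGM14] M. S. Handcock, K. J. Gile and C. M. Mar. Estimating hidden population size using respondent-driven sampling data. *Electron. J. Statist.* 8, 2014.

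[IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[KBM12] M. Kurant, C. T. Butts and A. Markopoulou. Graph size estimation. arXiv:1210.0460.

[KLFD17] B. Khan, H.-W. Lee, I. Fellows and K. Dombrowski. One-step estimation of networked population size: respondent-driven capture-recapture with anonymity. arXiv:1710.03953.

[KLS11] L. Katzir, E. Liberty and O. Somekh. Estimating sizes of social networks via biased sampling. *Proc. WWW*, 2011.

[MR95] M. Molloy and B. Reed. A critical point for random graphs with a given degree sequence. *Random Structures & Algorithms* 6, 1995.

[Raj56] Des Raj. Some estimators in sampling with varying probabilities without replacement. *J. Amer. Statist. Assoc.* 51, 1956.

[Sch38] Z. E. Schnabel. The estimation of the total fish population of a lake. *Amer. Math. Monthly* 45, 1938.

[TZ04] M. Thorup and Y. Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. *Proc. SODA*, 2004.

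[Wor99] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, Cambridge University Press, 1999.
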